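\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\q}{\mathsf{q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\title{Eigenvalue statistics of the Elliptic Volatility Model\\ with volatility feedback}
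\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We add volatility clustering to the Elliptic Volatility Model through a multivariate GARCH (BEKK) recursion, and study the sample covariance matrix of $S$ stocks on $T$ dates when $T/S\to y$. We assume that the noise is i.i.d.\ with all moments, that the feedback has fixed strength and satisfies Kesten's moment condition, and that the two coefficient matrices are multiples of one contraction whose powers have regular trace asymptotics. This includes the scalar BEKK model. We find the asymptotics of the $k$th largest eigenvalue for every $k=o(T)$. For growing $k$ the eigenvalues follow a power law, possibly with a logarithmic correction, even when all inputs are Gaussian. The exponent and the constant are identified, and neither depends on the law of the noise. The maximal eigenvalue is asymptotically Fr\'echet, and the number of eigenvalues above an extreme level is asymptotically compound Poisson.
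\end{abstract}

\section{Introduction}
The sample covariance matrix of a large set of stock returns has many eigenvalues above the Marchenko--Pastur edge, and their histogram decays roughly like a power. The Elliptic Volatility Model (EVM) explains this by a volatility common to all stocks. The vector of returns on date $t$ is $\x_t=\sigma_t\z_t$, where the noise $\z_t$ has i.i.d.\ coordinates and $\sigma_t$ has a power-law tail with exponent $\alpha$. Biroli, Bouchaud and Potters \cite{BBP07} studied this model with Student volatility. Maltsev and Malysheva \cite{MM24} computed the limiting density for Student(3) volatility, which decays like $x^{-5/2}$. They also proved a Fr\'echet law for the maximal eigenvalue when $0<\alpha<4$, $\alpha\ne2$. Lighter tails are treated in \cite{DXYZ23}.

In the EVM the heavy tail is an input, and returns have no effect on later volatility. Volatility clustering and the leverage effect are named in \cite{MM24} as subjects for further work, with the remark that the spectrum ignores the order of the $\sigma_t$. The models fitted to large portfolios \cite{EK95,ELW19} work differently: a large return raises the future variance in a particular direction of $\R^S$. In this paper we determine what such feedback does to the large eigenvalues.

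\begin{definition}\label{d:model}
Let $\Z$ be a $T\times S$ matrix with i.i.d.\ real entries and rows $\z_t$, and let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ copies of a real random variable $\sigma$, independent of $\Z$. Let $a\ge0$, $0\le b<1$, and let $R=R_S$ be a real deterministic $S\times S$ matrix with $\|R\|\le1$. Put $C_1=I$ and
\begin{equation}\label{e:model}
\x_t=\sigma_tC_t^{1/2}\z_t,\qquad C_{t+1}=I+R\big(a\,\x_t\x_t^*+b\,(C_t-I)\big)R^*,
\end{equation}
with the symmetric square root. The matrix $\X$ with rows $\x_t$ is an \textbf{Elliptic Volatility Matrix with feedback}. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of $\BA=\X^*\X/T$, and let $T,S\to\infty$ with $T/S\to y\in(0,\infty)$.
\end{definition}

The case $a=0$ is the EVM. For $a>0$, \eqref{e:model} is the BEKK(1,1) recursion with coefficient matrices $\sqrt aR$ and $\sqrt bR$. The choice $R=I$ gives the scalar BEKK model, and a general $R$ allows stocks to differ and to pass volatility to one another.

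Our first object of study is the tail of the spectrum. Let $\xi$ be standard normal and independent of $\sigma$, and suppose that $\kappa>0$ solves $\Exp(b+a\sigma^2\xi^2)^\kappa=1$. Under Assumption \ref{a:main}, we prove that
\[
\lambda_k=(c+o_\Prob(1))\,\frac{(T/k)^{1/\kappa}}{\log^\nu(T/k)}\qquad\text{whenever }k\to\infty,\ k=o(T),
\]
and we identify $c$. The exponent $\nu\ge0$ depends on $R$ and vanishes in the scalar model. The variable $\xi$ is Gaussian whatever the law of the noise. In particular $\sigma\equiv1$ is allowed, so feedback alone produces a power-law spectrum.

Our second object of study is the maximal eigenvalue. Under the same assumption it has a Fr\'echet limit with exponent $\kappa$. Large eigenvalues come from bursts of volatility, and the number of them that one burst produces depends on $R$. In the scalar model a burst produces a single large eigenvalue, and the extreme eigenvalues are Poisson.

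The closest earlier work is by Ding and Zheng \cite{DZ24}, on the Gaussian scalar BEKK model. They show that the Marchenko--Pastur law survives when the feedback vanishes suitably, and that otherwise the expected second moment of the spectrum exceeds its i.i.d.\ value. They do not determine the tail. Limit theorems for the largest eigenvalues are known for independent GARCH series with infinite variance \cite{DP12} and for heavy-tailed stochastic volatility models \cite{HM19}. Tails of GARCH and BEKK processes in fixed dimension are studied in \cite{MS00,PW18}, by means of the theorems of Kesten \cite{Kes73} and Goldie \cite{Gol91}.

We borrow several ideas. Gaussian ARCH processes can be written as autoregressions with random coefficients \cite{Tsa87,PW18}; we construct an approximate version of this representation for general noise in high dimension. The representation leads to a random triangular matrix. When $b=0$ its inverse is bidiagonal, and a power law with Kesten's exponent for the small singular values of such matrices is familiar in physics \cite{BCGL90}. Cutting time into blocks is standard in extreme value theory \cite{DH95}. Related decompositions of large excursions of scalar recursions appear in \cite{ESZ09,BDMZ13}. The main additional step here is to show that the growing part of a burst is essentially one-dimensional. We do not treat non-proportional coefficient matrices or the bulk of the spectrum.

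Section \ref{s:tail} deals with the tail of the spectrum and Section \ref{s:max} with the maximal eigenvalue. Section \ref{s:comp} compares the results with the EVM and discusses leverage. Auxiliary statements are collected in the Appendix.

\section{Spectral properties of the matrix with feedback}\label{s:tail}
Put $\eta=\sigma\xi$ and $\zeta=b+a\eta^2$.

\begin{assumption}\label{a:main}
The numbers $a>0$ and $b$, and the laws of $\sigma$ and $Z_{11}$, do not depend on $T$. Moreover:
\begin{enumerate}
\item[(a)] $Z_{11}$ has mean $0$, variance $1$ and all moments.
\item[(b)] $\sigma\ne0$ almost surely, and $\Exp\zeta^\kappa=1$, $\Exp\zeta^{\kappa+\eps_0}<\infty$ for some $\kappa,\eps_0>0$.
\item[(c)] There are $\nu\ge0$, $c_R>0$ and an even function $\psi$ on $\mathbb Z$ with $\psi(0)=1$ such that, for each $j\ge0$,
\[
d^\nu\,S^{-1}\Tr\big(R^{*d}R^{d+j}\big)\to c_R\,\psi(j)\qquad\text{whenever }d,S\to\infty,\ d=O(\log S).
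\]
\end{enumerate}
\end{assumption}

\begin{remark}
The function $\Lambda(p)=\log\Exp\zeta^p$ is strictly convex. Hence $\Lambda<0$ on $(0,\kappa)$, and
\[
\varrho:=\Lambda'(\kappa)=\Exp[\zeta^\kappa\log\zeta]>0.
\]
Suppose that $\sigma\neq0$ almost surely and that the usual stationarity condition $\Exp\log\zeta<0$ holds. Then (b) holds if $\sigma$ has all moments. It also holds if $\sigma$ has a power-law tail with exponent $\alpha$, and in that case $2\kappa<\alpha$. Condition (c) holds for $R=I$ with $\nu=0$, $c_R=1$, $\psi\equiv1$. Other examples are given in Section \ref{s:comp}. As a limit of Gram matrices, $(\psi(i-j))$ is positive semi-definite.
\end{remark}

Let $(\eta_i,\zeta_i)_{i\ge0}$ be i.i.d.\ copies of $(\eta,\zeta)$. The stationary variance of the univariate GARCH process is
\[
Y=(1-b)\sum_{i\ge0}\zeta_0\cdots\zeta_{i-1}.
\]
By \cite[Theorem 4.1]{Gol91}, with $\zeta$ independent of $Y$,
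\[
\lim_{x\to\infty}x^\kappa\Prob(Y>x)=c_Y:=\frac{\Exp\big[(1-b+\zeta Y)^\kappa-(\zeta Y)^\kappa\big]}{\kappa\varrho}\in(0,\infty).
\]
A burst is described by the sequence $u$ and the trace-class matrix $Q$ given by
\[
u_i=\eta_i\sqrt{\zeta_0\cdots\zeta_{i-1}},\qquad Q=\big(u_iu_j\psi(i-j)\big)_{i,j\ge0}.
\]
Let $Q'$ be $Q$ without its first row and column. With $\lambda_l(\cdot)$ denoting the $l$th largest eigenvalue, put
\[
\theta_l=\Exp\big[\lambda_l(Q)^\kappa-\lambda_l(Q')^\kappa\big],\qquad\theta=\sum_{l\ge1}\theta_l.
\]
By Lemma \ref{l:renewal}, $\theta_1\ge\theta_2\ge\dots\ge0$ and $0<\theta_1\le\theta<\infty$. Finally, set
\begin{gather*}
m=m(x)=c_R\Big(\frac{\varrho}{\log x}\Big)^\nu,\qquad
\Phi(x)=\frac{c_Y}{\Exp|\xi|^{2\kappa}}\Big(\frac{m(x)}{x}\Big)^\kappa,\\
\q(v)=c_R\Big(\frac{\kappa\varrho}{\log v}\Big)^\nu\Big(\frac{c_Yv}{\Exp|\xi|^{2\kappa}}\Big)^{1/\kappa},
\end{gather*}
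so that $\Phi(\q(v))\sim1/v$ as $v\to\infty$. We write $N(B,z)$ for the number of singular values of $B$ that exceed $z$.

\begin{theorem}\label{t:tail}
Under Assumption \ref{a:main}, let $x=x_T\to\infty$ with $T\Phi(x)\to\infty$. Then, in probability,
\[
\frac{N(\X\X^*/S,\,x)}{T\Phi(x)}\to\theta,\qquad
\frac{\#\{t\le T:\|\x_t\|^2/S>x\}}{T\Phi(x)}\to\Exp|\eta|^{2\kappa}.
\]
\end{theorem}

\begin{corollary}\label{c:rank}
Under Assumption \ref{a:main}, let $k\to\infty$ with $k=o(T)$, and let $s_k^2$ be the $k$th largest of the numbers $\|\x_t\|^2/S$. Then, in probability,
\begin{equation}\label{e:rank}
\frac{y\lambda_k}{\q(\theta T/k)}\to1,\qquad\frac{y\lambda_k}{s_k^2}\to\Big(\frac{\theta}{\Exp|\eta|^{2\kappa}}\Big)^{1/\kappa}.
\end{equation}
If the empirical spectral measure of $\BA$ converges in probability along a subsequence to a non-random law $\mu$, then $\mu(x,\infty)\sim y^{1-\kappa}\theta\,\Phi(x)$ as $x\to\infty$.
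\end{corollary}

The proof has three parts. We first express the returns through a triangular array $M$ built from Gaussian variables. We then replace $\X\X^*/S$ by a Gram matrix that involves only $M$ and $R$. Lastly we cut this matrix into independent blocks and analyse one block.

In the rest of this section Assumption \ref{a:main} holds, $x\to\infty$, and $T\Phi(x)$ is bounded away from zero. Thus $x^\kappa=O(T)$ and $\Phi(x)=x^{-\kappa+o(1)}$. The constants $C,c>0$ may depend on fixed parameters, but not on $x$, $S$ or $T$. We write $\|B\|_q$ for Schatten norms and $\Gr(B)=BB^*$.

We call two positive semi-definite random matrices $G,G'$ \emph{equivalent} if, for all fixed $0<z<z'$,
\[
N(G,z'x)\le N(G',zx)+o_\Prob(T\Phi(x)),
\]
and the same holds with $G,G'$ exchanged. Recall Ky Fan's inequality
\begin{equation}\label{e:kyfan}
N(B+B',z+z')\le N(B,z)+N(B',z').
\end{equation}
It gives equivalence if $N(G-G',\eps x)=o_\Prob(T\Phi(x))$ for every $\eps>0$. It also shows that $\Gr(B)$ and $\Gr(B')$ are equivalent if $N(B-B',\eps\sqrt x)=o_\Prob(T\Phi(x))$ for every $\eps>0$.

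\subsection{Reduction to a triangular array}
Put $\phi_j=ab^{j-1}$ for $j\ge1$. Let $g_{tr}$, $1\le r<t$, be i.i.d.\ standard normal and independent of the $\sigma_t$. Define lower triangular arrays by
\begin{equation}\label{e:M}
L_{tr}=\sqrt{\phi_{t-r}}\,g_{tr}\quad(r<t),\qquad\Sigma=\diag(\sigma_t),\qquad M=(I-\Sigma L)^{-1}\Sigma.
\end{equation}
The rows of $M$ satisfy $M_t=\sigma_t(e_t+\sum_{r<t}L_{tr}M_r)$. Let $M^{(n)}$ be its upper left $n\times n$ corner. Disjoint diagonal blocks of size $n$ are independent copies of $M^{(n)}$. Put
\[
W_t=\sum_{r<t}\phi_{t-r}M_rM_r^*,\qquad\text{so that}\qquad W_{t+1}=bW_t+aM_tM_t^*.
\]
Suppose that $v$ is supported on $[1,\tau)$. For $t\ge\tau$ we have $\langle v,M_t\rangle=\sigma_t\xi_t\sqrt{v^*W_tv}$, where $\xi_t$ is standard normal and independent of $\sigma_t$ and the past. Hence $v^*W_{t+1}v=(b+a\sigma_t^2\xi_t^2)\,v^*W_tv$. So, given the rows before $\tau$,
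\begin{equation}\label{e:prop}
\big(\langle v,M_{\tau+i}\rangle\big)_{i\ge0}\ \text{ has the law of }\ \sqrt{v^*W_\tau v}\;u.
\end{equation}
This remains true if the event $\{\tau=t\}$, and $v$ on that event, are determined by the rows before $t$. Taking $v=e_r$ and $\tau=r+1$ gives
\begin{equation}\label{e:mom}
\Exp|M_{t,t-d}|^{2p}\le Ce^{d\Lambda(p)},\qquad0<p\le\kappa+\eps_0.
\end{equation}
In particular $\sup_t\Exp(\Tr W_t)^p<\infty$ for $p<\kappa$.

\begin{lemma}\label{l:coupling}
On an enlarged probability space there are an array $M$ as in \eqref{e:M}, a lower triangular array $M'$, and a $T\times S$ matrix $\tilde\Z$ with rows $\tilde\z_t$, with the following properties.
\begin{enumerate}
\item[(i)] For every $q\ge2$ we have $\Exp\|\tilde\Z\|_q^q\le C_qS^{1+q/2}$. Moreover, for all $r,r'$ and every deterministic $B$ with $\|B\|\le1$,
\[
\Exp\big|\tilde\z_r^*B\tilde\z_{r'}-\mathbf 1_{r=r'}\Tr B\big|^q\le C_qS^{q/2}.
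\]
\item[(ii)] There is $c_0>0$ such that, for every $p\in[\kappa/2,\kappa)$ and large $S$,
\[
\Exp|M'_{tr}-M_{tr}|^{2p}\le C_pS^{-c_0}e^{-c_p(t-r)}.
\]
\item[(iii)] With probability tending to one, $\x_t=\sum_{r\le t}M'_{tr}R^{t-r}\tilde\z_r$ for all $t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed date by date. Let $\F_t$ be generated by all variables, including auxiliary ones, up to date $t$. Let $P=P_t$ have the columns $\sqrt{\phi_{t-r}}R^{t-r}\x_r$, $r<t$. Then $C_t=I+PP^*$. With $\tilde C_t=I+P^*P$ and a fresh standard Gaussian vector $g_t'\in\R^{t-1}$, put
\[
\begin{pmatrix}\tilde\z_t\\ \gamma_t\end{pmatrix}=
\begin{pmatrix}C_t^{-1/2}&-P\tilde C_t^{-1/2}\\ P^*C_t^{-1/2}&\tilde C_t^{-1/2}\end{pmatrix}
\begin{pmatrix}\z_t\\ g_t'\end{pmatrix}.
\]
The matrix is orthogonal and $\F_{t-1}$-measurable, and multiplication gives
\begin{equation}\label{e:ar}
\x_t=\sigma_t(\tilde\z_t+P_t\gamma_t).
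\end{equation}
Given $\F_{t-1}$, the vector $(\tilde\z_t,\gamma_t)$ is centred with identity covariance. By Rosenthal's inequality, its projections on unit vectors have bounded conditional moments of every order. This proves the second bound in (i) for $r\ne r'$. For $r=r'$ use (T1) of the Appendix. For the first bound apply (T2) to the martingale differences $e_t\tilde\z_t^*$, whose conditional square sums are $TI_S$ and $SI_T$.

\emph{The Gaussian variables.} Consider the $\F_{t-1}$-measurable event
\[
\mathcal G_t=\Big\{\max_s(I-C_t^{-1})_{ss}\le S^{-1/2}\Big\}.
\]
Let $J=\min(t-1,\lceil\log^2S\rceil)$. The last $J$ coordinates of $P^*C_t^{-1/2}\z_t$ form a vector $\sum_sf_sZ_{ts}$, where $\|f_s\|^2\le(I-C_t^{-1})_{ss}$ and $\sum_s\|f_s\|^2\le J$. So $\sum_s\|f_s\|^3\le JS^{-1/4}$ on $\mathcal G_t$.

By (T3) with $\delta=S^{-1/24}$, on $\mathcal G_t$ this vector can be coupled, independently of $g_t'$, to a Gaussian vector with the same conditional covariance, so that the conditional mean of $\min(1,\text{distance})$ is at most $CS^{-1/24}$. Add the last $J$ coordinates of $\tilde C_t^{-1/2}g_t'$ to the Gaussian vector, and complete it by independent standard normals to a vector $g_t\in\R^{t-1}$. Off $\mathcal G_t$, choose $g_t$ independently of everything else. Then $g_t$ is standard Gaussian given $\F_{t-1}$. The construction does not use $\sigma_t$, so these variables define an array $M$ as in \eqref{e:M}.

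Put $\gamma_t'=\gamma_t$ on $\mathcal G_t$ and $\gamma_t'=g_t$ otherwise. Define $L'$ and $M'$ by \eqref{e:M} with $\gamma'$ in place of $g$. For lags at most $J$ we combine the coupling with the Cauchy--Schwarz inequality. For larger lags we use the decay of $\phi$. This gives $c_0>0$, depending only on $\kappa$, such that
\begin{equation}\label{e:LL}
\Exp\big[|L'_{ij}-L_{ij}|^{2p}\,\big|\,\F_{i-1}\big]\le CS^{-c_0}e^{-c(i-j)},\qquad\kappa/2\le p\le\kappa.
\end{equation}

\emph{Proof of (ii).} We have $M'-M=M(L'-L)M'$. In a term $M_{ti}(L'-L)_{ij}M'_{jr}$, the last factor is $\F_{i-1}$-measurable, and the first is independent of $(\F_{i-1},\gamma_i',g_i)$. Put $\iota=\min(1,1/(2p))$ and consider
\[
[\![B]\!]=\max_{r\le T}\sum_{r\le t\le T}e^{c'(t-r)}\big(\Exp|B_{tr}|^{2p}\big)^\iota.
\]
This functional is subadditive, and it is finite on $M'$. For small $c'>0$, \eqref{e:mom} and \eqref{e:LL} give $[\![M]\!]\le C$ and $[\![M'-M]\!]\le CS^{-c_0\iota}[\![M']\!]$. For large $S$ we conclude that $[\![M'-M]\!]\le CS^{-c_0\iota}$, which proves (ii).

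\emph{Proof of (iii).} By \eqref{e:ar} and induction, the formula in (iii) holds up to date $t$ on $\mathcal G_1\cap\dots\cap\mathcal G_t$. Let $n_0=\lceil K\log S\rceil$. By the moment bounds above and a union bound, the following hold with probability tending to one, for all dates and all $d,d'\le n_0$:
\begin{gather*}
|M'_{tr}|\le S^Ce^{-c(t-r)},\qquad\|R^d\tilde\z_r\|_\infty\le S^{1/10},\\
\big|\langle R^d\tilde\z_r,R^{d'}\tilde\z_{r'}\rangle-\mathbf 1_{r=r'}\Tr R^{*d}R^{d'}\big|\le S^{3/5}.
\end{gather*}
Here $C$ and $c$ do not depend on $K$. On this event we prove $\mathcal G_t$ by induction on $t$.

The columns of $P_t$ are $\sqrt{\phi_{t-j}}\sum_{r\le j}M'_{jr}R^{t-r}\tilde\z_r$. Let $\Pi$ project onto the span of the vectors $R^d\tilde\z_{t-d}$ with $1\le d\le\min(n_0,t-1)$. If $K$ is large, then $\|(I-\Pi)P_t\|\le S^{-1}$. Since $\|R\|\le1$, Assumption \ref{a:main}(c) gives $\Tr R^{*d}R^d\ge cS(\log S)^{-\nu}$ for all $d\le n_0$. So the Gram matrix of the spanning vectors is at least $S^{9/10}I$, and $\Pi_{ss}\le n_0S^{-7/10}$. Finally, $I-C_t^{-1}$ is bounded above both by $I$ and by $P_tP_t^*$. Therefore
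\[
(I-C_t^{-1})_{ss}^{1/2}\le\Pi_{ss}^{1/2}+\|(I-\Pi)P_t\|\le S^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Removing the noise}
Let $\beta=(\beta_d)_{d\ge0}$ be vectors of norm at most one in a real Hilbert space. For a lower triangular array $B$, let $B[\beta]$ be the operator whose $t$th row is $\sum_rB_{tr}\,e_r\otimes\beta_{t-r}$. Thus
\[
\Gr(B[\beta])_{tt'}=\sum_rB_{tr}B_{t'r}\langle\beta_{t-r},\beta_{t'-r}\rangle,\qquad\|B[\beta]\|\le\|B\|_2.
\]
We use two families. The first is $\beta^R_d=R^d/\sqrt S$, with the Hilbert--Schmidt product. The second is $\beta^0_d=\|\beta^R_d\|e_d$, for which $\Gr(B[\beta^0])$ is the diagonal of $\Gr(B[\beta^R])$. Both satisfy
\begin{equation}\label{e:adm}
d^\nu\langle\beta_d,\beta_{d+j}\rangle\to c_R\psi(j)\qquad(d,S\to\infty,\ d=O(\log S)),
\end{equation}
the second with $\psi$ replaced by $\mathbf 1_{\{0\}}$.

\begin{lemma}\label{l:noise}
The matrix $\X\X^*/S$ is equivalent to $\Gr(M^{(T)}[\beta^R])$, and its diagonal is equivalent to $\Gr(M^{(T)}[\beta^0])$.
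\end{lemma}

\begin{proof}
All arrays here have size $T$. Lemmas \ref{l:coupling}(ii) and \ref{l:count} give
\[
\Exp N\big((M'-M)[\beta],\eps\sqrt x\big)\le CTS^{-c_0}x^{-p}.
\]
This is $o(T\Phi(x))$ for $p$ close to $\kappa$, because $x^\kappa=O(S)$. So we may use $M'$ in place of $M$. We may also replace $\X$ by the matrix $\X'$ with rows $\sum_rM'_{tr}R^{t-r}\tilde\z_r$.

Let $\delta=\min(1,\kappa)/100$, and choose $p<\kappa$ with $p(1+\delta)>\kappa$. Put $w_t=\max_de^{cd}|M'_{t,t-d}|>0$, with $c$ so small that $\Exp w_t^{2p}\le C$. With $w=\diag(w_t)$, write
\[
\X'\X'^*/S-\Gr(M'[\beta^R])=w\,\E\,w.
\]
We have $w^{-1}\X'=\sum_dD_d\tilde\Z R^{*d}$, where $D_d$ is a weighted shift of norm at most $e^{-cd}$. Also $\|w^{-1}M'[\beta^R]\|\le C$. Hence Lemma \ref{l:coupling}(i) gives, for every $q\ge2$,
\begin{equation}\label{e:E}
\Exp\|\E\|_q^q\le C_qT,\qquad\Exp|\E_{tt'}|^q\le C_qS^{-q/2}.
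\end{equation}
For the second bound, expand $\E_{tt'}$ over the two lags $d,d'$ and bound the coefficients by $e^{-c(d+d')}$.

Call a date heavy if $w_t^2>x^{1+\delta}$ and light if $w_t^2\le x^{1-3\delta}$. Let $\mathcal J$ be the set of remaining dates. We split $w\E w$ into three parts.

First, the heavy rows and columns have expected rank at most $CTx^{-p(1+\delta)}=o(T\Phi(x))$.

Second, the other entries with a light index form two matrices of the type $D\E D'$, with $\|D\|\|D'\|\le x^{1-\delta}$. Each has at most $N(\E,\eps x^\delta)$ singular values above $\eps x$. By \eqref{e:E} with large $q$, the mean of this number is $o(T\Phi(x))$.

Third, the number of singular values of the $\mathcal J\times\mathcal J$ block above $\eps x$ is at most
\[
\eps^{-2}x^{2\delta}\sum_{t,t'\in\mathcal J}\E_{tt'}^2\le\eps^{-2}x^{2\delta}\Big(\frac{x^\delta|\mathcal J|^2}{S}+\sum_{t,t'}\E_{tt'}^2\mathbf 1\{S\E_{tt'}^2>x^\delta\}\Big).
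\]
The last sum has mean $O(Tx^{-D})$ for every $D$. Since $\Exp|\mathcal J|\le CTx^{-3\kappa/4}$, the whole expression is $O_\Prob(Tx^{3\delta-3\kappa/2})=o_\Prob(T\Phi(x))$. This proves the first claim.

For the second claim, $|w_t^2\E_{tt}|>\eps x$ requires $t$ to be heavy or $|\E_{tt}|>\eps x^{-\delta}$. The latter event has probability $O(S^{-D})$ for every $D$.
\end{proof}

\subsection{The eigenvalues produced by one burst}
The eigenvalues of $W_t$ have moments of every order below $\kappa$. The next lemma shows that the second eigenvalue does strictly better.

\begin{lemma}\label{l:det}
There is $q_0\in(\kappa/2,\kappa)$ such that $\sup_t\Exp\big(\lambda_1(W_t)\lambda_2(W_t)\big)^{q_0}<\infty$.
\end{lemma}

\begin{proof}
Let $\Xi$ have two columns of i.i.d.\ standard normals, independent of $M$, and put $H_t=I_2+\Xi^*W_t\Xi$. Given the first $t-1$ rows of $M$ and $\Xi$, the vector $\Xi^*M_t$ equals $\sigma_tH_t^{1/2}(\xi,\xi')^*$ with fresh standard normals $\xi,\xi'$. Thus $H_{t+1}=(1-b)I_2+B$, where $B=bH_t+a\,\Xi^*M_tM_t^*\Xi$, and
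\[
\det B=b\big(b+a\sigma_t^2(\xi^2+\xi'^2)\big)\det H_t\le\zeta\zeta'\det H_t.
\]
Here $\zeta=b+a\sigma_t^2\xi^2$ and $\zeta'=b+a\sigma_t^2\xi'^2$. It follows that
\[
\det H_{t+1}\le\zeta\zeta'\det H_t+\Tr H_{t+1}.
\]
Since $\zeta\ne\zeta'$ almost surely, $\Exp(\zeta\zeta')^{\kappa/2}<\frac12\Exp(\zeta^\kappa+\zeta'^\kappa)=1$. By continuity, $\Exp(\zeta\zeta')^{q_0}<1$ for some $q_0\in(\kappa/2,\kappa)$. As $\Exp(\Tr H_t)^{q_0}$ is bounded, so is $\Exp(\det H_t)^{q_0}$.

Finally, $\det H_t\ge\lambda_1(W_t)\lambda_2(W_t)(\det\Xi_0)^2$, where $\Xi_0$ consists of the coordinates of $\Xi$ along the two leading eigenvectors of $W_t$. This is a standard Gaussian $2\times2$ matrix independent of $W_t$, and the lemma follows.
\end{proof}

Let $n=\lfloor x^\delta\rfloor$ and $h=x^{\delta_1}$, with new exponents $\delta,\delta_1$ to be chosen. Put
\[
\tau=\min\{t:\lambda_1(W_t)>h\}.
\]
On $\{\tau\le n\}$, let $\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $W_\tau$, and let $v$ be a leading unit eigenvector. It is supported on $[1,\tau)$. By \eqref{e:prop} we may write $\langle v,M_{\tau+i}\rangle=\sqrt{\ell_1}\,u_i$, where $u$ is independent of $\tau$ and of the earlier rows. Define an $n\times n$ array of rank one by
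\[
V_{tr}=\sqrt{\ell_1}\,u_{t-\tau}v_r\quad(r<\tau\le t\le n),\qquad V_{tr}=0\quad\text{otherwise}.
\]
On $\{\tau>n\}$ set $\ell_j=0$ and $V=0$, and let $u$ be an independent copy.

\begin{lemma}\label{l:stop}
One can choose $\delta_1>0$ and $0<\delta<\kappa/2$ so that the following hold.
\begin{enumerate}
\item[(i)] For some $c>0$ and every $\eps>0$, $\Prob(\|M^{(n)}-V\|_2^2>\eps x)\le C_\eps x^{-\kappa-c}$.
\item[(ii)] $\Exp[\ell_1^\kappa;\ell_1>\sqrt x]\to0$. If $n'\le n$ and $n'/n\to1$, then
\[
\Exp[\ell_1^\kappa;\tau\le n']\sim\frac{\kappa\varrho\,c_Y}{\Exp|\xi|^{2\kappa}}\,n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Below, powers $C$ of $n$ and $h$ depend only on $\kappa$ and $\eps_0$. Let $U$ be the sum of $\|M_t\|^2$ over $t<\tau$, $t\le n$. For these dates $\Tr W_t\le nh$. Conditioning on the earlier rows gives
\begin{equation}\label{e:U}
\Exp U^{\kappa+\eps_0}\le C(nh)^C.
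\end{equation}
We have $\ell_2^\kappa\le(\ell_1\ell_2)^{q_0}h^{\kappa-2q_0}$. Summing over the values of $\tau$, and using Lemma \ref{l:det} and the moments of $\Tr W_t$, we get
\begin{equation}\label{e:l2}
\Exp\ell_2^\kappa\le Cnh^{\kappa-2q_0},\qquad\Prob(\tau\le n)\le Cnh^{-\kappa/2}.
\end{equation}
Choose $\delta_1$ so small that \eqref{e:U} is $O(x^{\eps_0/4})$ whenever $n\le h$. Then choose $\delta<\min(\delta_1,\kappa/2)$ so small that the bounds \eqref{e:l2} remain negative powers of $x$ after multiplication by the factors $n^C$ below.

(i) The rows before $\tau$ contribute $U$ to $\|M^{(n)}-V\|_2^2$, and $\Prob(U>\eps x)\le Cx^{-\kappa-\eps_0/2}$. The entries with $\tau\le r\le t\le n$ form, given $\tau$, a copy of a corner of $M$. By \eqref{e:mom}, their contribution has $\kappa$th moment at most $Cn^C\Prob(\tau\le n)$.

The remaining contribution is $\sum_{j\ge2}\sum_{\tau\le t\le n}\langle v^j,M_t\rangle^2$, where the $v^j$ are the other eigenvectors of $W_\tau$ on $[1,\tau)$. By \eqref{e:prop} and $\Exp|u_i|^{2\kappa}=\Exp|\eta|^{2\kappa}$, its $\kappa$th moment is at most $Cn^C\Exp\ell_2^\kappa$. Markov's inequality proves (i).

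(ii) The first claim follows from $\ell_1\le aU$ and \eqref{e:U}. For the second, let $f$ be a standard Gaussian sequence independent of $M$, and put $Y_t=1+f^*W_tf$. As in Lemma \ref{l:det},
\[
Y_{t+1}=1-b+\zeta_tY_t,
\]
where $\zeta_t$ is a copy of $\zeta$ independent of the first $t-1$ rows of $M$ and coordinates of $f$. So $Y_t\to Y$ in law, with bounded moments of every order below $\kappa$. The function
\[
\varphi(z)=\Exp\big[(1-b+\zeta z)^\kappa-(\zeta z)^\kappa\big]
\]
is continuous and satisfies $0\le\varphi(z)\le C(1+z^{\max(\kappa-1,0)})$. Hence the variables $\varphi(Y_t)$ are uniformly integrable. Since $\Exp\zeta^\kappa=1$ and $\Prob(\tau\le n)\to0$, optional stopping gives
\[
\Exp Y_{\tau\wedge n'}^\kappa=1+\sum_{t<n'}\Exp[\varphi(Y_t);\tau>t]\sim n\,\Exp\varphi(Y)=\kappa\varrho\,c_Yn.
\]
The event $\{\tau>n'\}$ contributes at most
\[
C\,\Exp[(1+\Tr W_{n'})^\kappa;\Tr W_{n'}\le nh]\le C_p(nh)^{\kappa-p},
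\]
which is $o(n)$ for $p<\kappa$ close to $\kappa$. On $\{\tau\le n'\}$ we have $Y_\tau=\ell_1\xi_1^2+(1+\sum_{j\ge2}\ell_j\xi_j^2)$, with standard normals $\xi_j$ independent of $M$. By \eqref{e:l2}, the $\kappa$th moment of the bracket on this event is $o(1)$. This proves (ii).
\end{proof}

Let $F$ be a function as in Lemma \ref{l:renewal}, so that $z^\kappa\Prob(F(u)>z)\to c_F$. Conditioning on $\ell_1$ and using Lemma \ref{l:stop}(ii), we obtain $\Prob(\ell_1F(u)>z)\le Cnz^{-\kappa}$ for all $z>0$. For fixed $z>0$ we also obtain
\begin{equation}\label{e:product}
\Prob\big(m\ell_1F(u)>zx\big)=\big(\kappa\varrho\,c_Fz^{-\kappa}+o(1)\big)\,n\Phi(x).
\end{equation}
The same asymptotics hold if we intersect the event with $\{\tau\le n-\sqrt n,\ \ell_1\le\sqrt x\}$.

\begin{lemma}\label{l:block}
Let $\beta$ satisfy \eqref{e:adm}, let the $\theta_j$ be computed from its function $\psi$, and put $K=\Gr(M^{(n)}[\beta])$. For fixed $z>0$ and $l\in\{1,2,\dots,\infty\}$,
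\[
\Exp\min\big(N(K,zx),l\big)=\Big(z^{-\kappa}\sum_{j\le l}\theta_j+o(1)\Big)n\Phi(x).
\]
\end{lemma}

\begin{proof}
Write $M$ for $M^{(n)}$. Let $\tilde\beta_d$ be unit vectors with $\langle\tilde\beta_d,\tilde\beta_{d'}\rangle=\psi(d-d')$. Put $d_x=(\log x)/\varrho$, and fix $\eps\in(0,1/2)$ and $\eps'>0$. For an array $B$, let $B^\eps$ keep only the entries whose lag $d=t-r$ satisfies $|d-d_x|\le\eps d_x$. We pass along the chain
\begin{equation}\label{e:chain}
M[\beta],\ \ M^\eps[\beta],\ \ V^\eps[\beta],\ \ \sqrt m\,V^\eps[\tilde\beta],\ \ \sqrt m\,M^\eps[\tilde\beta],\ \ \sqrt m\,M[\tilde\beta],\ \ \sqrt m\,V[\tilde\beta].
\end{equation}

\emph{First and fifth steps.} For lags above $(1+\eps)d_x$, use \eqref{e:mom} with $p=\kappa-s$. For lags below $(1-\eps)d_x$, use it with $p=\kappa+s$. Here $s>0$ is small, and $\Lambda(\kappa\pm s)=\pm s\varrho+O(s^2)$. In both cases Lemma \ref{l:count}, with a small decay rate $c'$, bounds the expected number of singular values of the discarded part above $\eps'\sqrt x$ by
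\[
Cn\,x^{-\kappa-\eps s+O(s^2)+O(c')}.
\]
This is $o(n\Phi(x))$ if $s$, and then $c'$, are small enough.

\emph{Second, fourth and sixth steps.} The difference has rank at most $n$ and norm at most $C\|M-V\|_2$. By Lemma \ref{l:stop}(i), the expected number of its singular values above $\eps'\sqrt x$ is $o(n\Phi(x))$.

\emph{Third step.} Put $\Delta=\Gr(V^\eps[\beta])-m\Gr(V^\eps[\tilde\beta])$. For retained lags $d,d'$ and large $x$, \eqref{e:adm} gives $\|\beta_d\|^2\le Cm$, and
\[
|\langle\beta_d,\beta_{d'}\rangle-m\psi(d-d')|\le C\eps m\qquad\text{if }|d-d'|\le1/\eps.
\]
Since $\sum_rv_r^2=1$, it follows that $\|\Delta\|_2\le Cm\ell_1F_\eps(u)$, with $F_\eps$ as in Lemma \ref{l:renewal}. The two Gram matrices in $\Delta$ have diagonal entries at most $Cm\ell_1u_i^2$. By \eqref{e:decay} and \eqref{e:kyfan}, the $j$th singular value of $\Delta$ is therefore at most $Cm\ell_1j^{-2/\omega}|u|_\omega^2$, where $\omega=\min(1,\kappa)$. Now \eqref{e:product} and the upper bound preceding it give
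\[
\limsup\frac{\Exp N(\Delta,\eps'x)}{n\Phi(x)}\le C_{\eps'}\sum_{j\ge1}\min(c_{F_\eps},j^{-2}).
\]
The right side tends to zero with $\eps$.

\emph{The last operator in \eqref{e:chain}.} On $\{\tau\le n\}$ the nonzero part of its Gram matrix is $m\ell_1\hat Q$, where $\hat Q$ is the corner of $Q$ with indices at most $n-\tau$. We have $\lambda_j(\hat Q)\le\lambda_j(Q)$. On $\{\tau\le n-\sqrt n\}$ we also have
\[
\sqrt{\lambda_j(\hat Q)}\ge\sqrt{\lambda_j(Q)}-\Big(\sum_{i>\sqrt n}u_i^2\Big)^{1/2},
\]
and the last sum exceeds $1$ with probability $O(e^{-c\sqrt n})$. Apply \eqref{e:product} and its restricted version to $F=\lambda_j(Q)$, for which $\kappa\varrho\,c_F=\theta_j$. This gives
\[
\Prob\big(m\ell_1\lambda_j(\hat Q)>zx\big)=(\theta_jz^{-\kappa}+o(1))\,n\Phi(x).
\]
By \eqref{e:decay} these probabilities are at most $Cj^{-2}n\Phi(x)$, so they may be summed over $j\le l$. Thus the lemma holds for the last operator.

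By \eqref{e:kyfan}, passing along the chain changes the level $z$ by $O(\eps')$, and changes the expected counts by the errors bounded above. Let $x\to\infty$, then $\eps\to0$, then $\eps'\to0$.
\end{proof}

\subsection{Proofs of Theorem \ref{t:tail} and Corollary \ref{c:rank}}
\begin{proof}[Proof of Theorem \ref{t:tail}]
Let $D$ consist of the $\lfloor T/n\rfloor$ consecutive $n\times n$ diagonal blocks of $M^{(T)}$. Suppose that $t$ is the $j$th date of a complete block. Then $(M^{(T)}-D)_{t,t-d}$ vanishes unless $d\ge j$, so for $p<\kappa$ its $2p$th moment is at most $Ce^{-c(j+d)}$. Fewer than $n=O(\sqrt T)$ dates lie outside the complete blocks. By Lemma \ref{l:count},
\[
\Exp N\big((M^{(T)}-D)[\beta],\eps\sqrt x\big)\le C(T/n+n)x^{-p}=o(T\Phi(x))
\]
for $p$ close to $\kappa$. Together with Lemma \ref{l:noise}, this proves that
\begin{equation}\label{e:reduction}
\X\X^*/S\quad\text{is equivalent to}\quad K_1\oplus\dots\oplus K_{\lfloor T/n\rfloor},
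\end{equation}
where the $K_i$ are independent copies of $\Gr(M^{(n)}[\beta^R])$. So far we have used only that $x\to\infty$ and $T\Phi(x)$ is bounded below.

Now let $T\Phi(x)\to\infty$, and put $N_i=N(K_i,zx)$. For finite $l$, the variance of $\sum_i\min(N_i,l)$ is at most $l$ times its mean. By Lemma \ref{l:block}, this sum divided by $T\Phi(x)$ tends to $z^{-\kappa}\sum_{j\le l}\theta_j$ in probability. The mean of the remainder, divided by $T\Phi(x)$, tends to $z^{-\kappa}\sum_{j>l}\theta_j$. Letting $l\to\infty$ and then $z\to1$ proves the first limit.

For the second limit use $\beta^0$. Then $Q$ is diagonal, so $\Tr Q^\kappa-\Tr Q'^\kappa=|\eta_0|^{2\kappa}$, and the corresponding value of $\theta$ is $\Exp|\eta|^{2\kappa}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:rank}]
The nonzero eigenvalues of $\X\X^*/S$ are the numbers $T\lambda_k/S$. Apply Theorem \ref{t:tail} at the levels $(1\pm\eps)\q(\theta T/k)$, and in the same way to the diagonal. This gives \eqref{e:rank}.

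For the last claim, let $x_j\to\infty$. Choose $T_j$ in the subsequence so large that $T_j\Phi(x_j)\to\infty$ and, with probability at least $1-1/j$, the L\'evy distance between the empirical spectral measure and $\mu$ is at most $\Phi(x_j)/j$. Theorem \ref{t:tail} at the levels $(1\pm\eps)yx_j$ then gives $\mu(x_j,\infty)\sim y\theta\Phi(yx_j)\sim y^{1-\kappa}\theta\Phi(x_j)$.
\end{proof}

\section{Statistics of the maximal eigenvalue}\label{s:max}
\begin{theorem}\label{t:max}
Under Assumption \ref{a:main} the following hold.
\begin{enumerate}
\item[(i)] If $x\to\infty$ and $T\Phi(x)\to v\in(0,\infty)$, then $N(\X\X^*/S,x)$ converges in law to $\sum_{l\ge1}l\,\Pi_l$, where the $\Pi_l$ are independent Poisson variables with means $v(\theta_l-\theta_{l+1})$.
\item[(ii)] For every $z>0$,
\[
\Prob\Big(\frac{y\lambda_1}{\q(\theta_1T)}\le z\Big)\to\exp(-z^{-\kappa}).
\]
\item[(iii)] If $\psi\equiv1$, then for each fixed $k$ the vector $\big(y\lambda_j/\q(\theta_1T)\big)_{j\le k}$ converges in law to $(\Gamma_j^{-1/\kappa})_{j\le k}$, where $\Gamma_1<\Gamma_2<\dots$ are the points of a unit-rate Poisson process on $(0,\infty)$.
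\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) determines the limit law of $\lambda_k$ for each fixed $k$. By Lemma \ref{l:renewal}, $\theta_l>0$ exactly when the matrix $(\psi(i-j))$ has rank at least $l$. So the extreme eigenvalues come in clusters unless this rank is one.
\end{remark}

\begin{proof}
When $T\Phi(x)$ is bounded, an integer error of size $o_\Prob(T\Phi(x))$ vanishes with probability tending to one. By Lemma \ref{l:block}, the expected number of eigenvalues of $\bigoplus_iK_i$ between $(z-\eps)x$ and $(z+\eps)x$ is $O(\eps)+o(1)$. Hence \eqref{e:reduction} shows that, for each fixed $z>0$,
\begin{equation}\label{e:equal}
\Prob\Big(N(\X\X^*/S,zx)=\sum_iN(K_i,zx)\Big)\to1.
\end{equation}
Lemma \ref{l:block} also gives $\Prob(N(K_1,x)\ge l)=(\theta_l+o(1))n\Phi(x)$. For $0\le s<1$, summation by parts yields
\[
\Exp s^{N(K_1,x)}=1-n\Phi(x)\Big(\sum_{l\ge1}(\theta_l-\theta_{l+1})(1-s^l)+o(1)\Big).
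\]
Raising this to the power $\lfloor T/n\rfloor$ proves (i). The limit in (i) vanishes with probability $e^{-v\theta_1}$, and the choice $x=z\,\q(\theta_1T)$ gives (ii).

If $\psi\equiv1$, then $Q$ has rank one and $\theta_2=0$. Take $x=\q(\theta_1T)$. With probability tending to one, no block has two eigenvalues above $zx$. The largest eigenvalues of the blocks are i.i.d., and each exceeds $zx$ with probability $(z^{-\kappa}+o(1))n/T$. Divided by $x$, they therefore converge to the Poisson process with points $\Gamma_j^{-1/\kappa}$. Applying \eqref{e:equal} at finitely many levels proves (iii).
\end{proof}

\section{Comparison with the model without feedback}\label{s:comp}
\subsection{Eigenvalues and cross-sectional variances}
In \cite{MM24} the volatility is estimated by the cross-sectional standard deviation of returns, and the spectrum of the data is compared with that of an EVM with the same tail exponent. Their proof of the Fr\'echet law approximates $\X\X^*$ by its diagonal.

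Corollary \ref{c:rank} shows what happens to this approximation under feedback. The eigenvalues and the diagonal entries still have the same exponent, but they differ by the factor $(\theta/\Exp|\eta|^{2\kappa})^{1/\kappa}$. We have
\[
\theta-\Exp|\eta|^{2\kappa}=\Exp\big[\Tr Q^\kappa-\Tr(u_0^2\oplus Q')^\kappa\big].
\]
The factor equals one if $\kappa=1$ or $\psi=\mathbf 1_{\{0\}}$. Otherwise the pinching inequality for strictly convex or concave functions shows that it is larger than one for $\kappa>1$ and smaller than one for $\kappa<1$.

\subsection{Three examples}
\emph{Scalar feedback.} For $R=I$ the only nonzero eigenvalue of $Q$ is $\sum_iu_i^2=(Y-1)/a$. Comparing tails gives $\theta=\theta_1=\kappa\varrho\,c_Ya^{-\kappa}$. So, for $k\to\infty$ and $k=o(T)$,
\[
\lambda_k=\frac{1+o_\Prob(1)}{ya}\Big(\frac{\kappa\varrho\,c_Y^2}{\Exp|\xi|^{2\kappa}}\,\frac Tk\Big)^{1/\kappa}.
\]
With $\sigma\equiv1$ and $\kappa=3/2$, feedback alone gives the spectral tail $x^{-3/2}$ of the Student(3) EVM. With $\sigma\equiv1$ and $a+b=1$ we have $\kappa=1$ and $c_Y=a/\varrho$, which gives Zipf's law $\lambda_k\sim aS/(\varrho k)$.

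The factor in \eqref{e:rank} can be large. For $\sigma\equiv1$, $a=0.1$ and $b=\sqrt{0.98}-0.1$ we have $\kappa=2$ and $\theta=3+2(b+3a)/(1-a-b)$. The factor is then $\sqrt{\theta/3}\approx8.9$.

\emph{Heterogeneous stocks.} Let $R=\diag(\sqrt{s/S})_{s\le S}$, so that stock $s$ has GARCH coefficients $as/S$ and $bs/S$. Then $\nu=1$, $c_R=1$ and $\psi\equiv1$. The extreme eigenvalues are Poisson, and $\lambda_k$ is of order $(T/k)^{1/\kappa}/\log(T/k)$ for $k=o(T)$.

\emph{Spillover.} Let $R$ be a cyclic permutation of all the stocks, so that a shock to one stock raises the variance of the next. Then $\nu=0$, $c_R=1$ and $\psi=\mathbf 1_{\{0\}}$. The factor in \eqref{e:rank} is one. Every $\theta_l$ is positive, so the extreme eigenvalues cluster.

\subsection{The leverage effect}
Let the noise be Gaussian and $R=I$. In the update of $C_t$, replace $\x_t\x_t^*$ by $(\x_t-\mathbf f)(\x_t-\mathbf f)^*$, where $\mathbf f$ is a deterministic vector with positive coordinates. Negative returns now raise the variance more than positive ones.

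Let the columns of $O$ be an orthonormal basis of $\mathbf f^\perp$. Given the past and $\sigma_t$, the vector $O^*\x_t$ is Gaussian with covariance $\sigma_t^2O^*C_tO$, and $O^*C_tO$ obeys the recursion without $\mathbf f$. Thus, once the direction $\mathbf f$ is projected out, the returns follow Definition \ref{d:model} in dimension $S-1$, and Theorems \ref{t:tail} and \ref{t:max} apply to them. By interlacing, the first limit in \eqref{e:rank} also holds without the projection.

\appendix
\section{Appendix}
We use the following published results.
\begin{enumerate}
\item[(T1)] \cite[Lemma B.26]{BS10}. If $f$ has independent centred coordinates of variance one with uniformly bounded moments of order $2q$, where $q\ge2$, then $\Exp|f^*Bf-\Tr B|^q\le C\|B\|_2^q$.
\item[(T2)] \cite[Theorem 5.1]{JX03}. For matrix martingale differences $d_t$ and $q\ge2$, with $\Exp_{t-1}$ denoting conditional expectation given the past,
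\[
\Exp\Big\|\sum d_t\Big\|_q^q\le C_q\Big(\sum\Exp\|d_t\|_q^q+\Exp\Big\|\sum\Exp_{t-1}d_t^*d_t\Big\|_{q/2}^{q/2}+\Exp\Big\|\sum\Exp_{t-1}d_td_t^*\Big\|_{q/2}^{q/2}\Big).
\]
\item[(T3)] Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol02}. Let $f_s$ be independent centred random vectors in $\R^J$, let $\delta>0$, and put $B=J\delta^{-3}\sum_s\Exp\|f_s\|^3$. Then $\sum_sf_s$ can be coupled to a centred Gaussian vector with the same covariance so that their distance exceeds $3\delta$ with probability at most $CB(1+|\log B|/J)$. A coupling that minimises the mean of $\min(1,\text{distance})$ can be chosen measurably in the two laws \cite[Corollary 5.22]{Vil09}.
\item[(T4)] The implicit renewal theorem \cite[Theorem 2.3]{Gol91}. Let $\zeta$ satisfy Assumption \ref{a:main}(b); note that $\log\zeta$ has a density. Let $U\ge0$ be independent of $\zeta$, and put $r(z)=\Prob(U>z)-\Prob(\zeta U>z)$. If $\int_0^\infty|r(z)|z^{\kappa-1}dz<\infty$, then
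\[
z^\kappa\Prob(U>z)\to\varrho^{-1}\int_0^\infty r(s)s^{\kappa-1}ds.
\]
\end{enumerate}

\begin{lemma}\label{l:count}
Let $p,c>0$. Let $B$ be a random lower triangular array with $\Exp|B_{t,t-d}|^{2p}\le\eps_te^{-cd}$ for all $t,d$. If $\|\beta_d\|\le1$ for all $d$, then for every $z>0$,
\[
\Exp N(B[\beta],z)\le C_{p,c}\,z^{-2p}\sum_t\eps_t.
\]
\end{lemma}

\begin{proof}
The variables $w_t=\max_de^{cd/(4p)}|B_{t,t-d}|$ satisfy $\Exp w_t^{2p}\le C\eps_t$. Delete the rows with $w_t>z'$. In what remains, the part of $B[\beta]$ with lag $d$ has orthogonal rows, so its norm is at most $z'e^{-cd/(4p)}$. Summing over $d$ gives $N(B[\beta],Cz')\le\#\{t:w_t>z'\}$. Now apply Markov's inequality.
\end{proof}

Let $\omega=\min(1,\kappa)$. For a sequence $v$, write $|v|_\omega=(\sum_i|v_i|^\omega)^{1/\omega}$ and $v'=(v_1,v_2,\dots)$. If $G$ is positive semi-definite and $G_{ii}\le v_i^2$, then concavity gives $\Tr G^{\omega/2}\le\sum_iG_{ii}^{\omega/2}$. Hence
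\begin{equation}\label{e:decay}
\lambda_j(G)\le j^{-2/\omega}|v|_\omega^2.
\end{equation}

\begin{lemma}\label{l:renewal}
Let $F\ge0$ be a measurable function on sequences with $|v|_\omega<\infty$. Suppose that $F(sv)=s^2F(v)$ for $s>0$, and
\[
F(v)\le C_0|v|_\omega^2,\qquad0\le F(v)-F(v')\le C_0|v_0|^\omega|v|_\omega^{2-\omega}.
\]
Then
\[
z^\kappa\Prob(F(u)>z)\to c_F:=\frac{\Exp[F(u)^\kappa-F(u')^\kappa]}{\kappa\varrho}<\infty,
\]
and $c_F>0$ unless $F(u)=0$ almost surely. This applies to $|u|_\omega^2$, to $\lambda_l(Q)$, and to
\[
F_\eps(u)=\Big(\sum_{i,j}u_i^2u_j^2\big(\eps^2\mathbf 1_{|i-j|\le1/\eps}+\mathbf 1_{|i-j|>1/\eps}\big)\Big)^{1/2},\qquad0<\eps<1.
\]
Moreover, the $\theta_l$ are non-increasing, $\theta_l\le Cl^{-2}$, and $c_{F_\eps}\to0$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Since $\Exp|u_i|^{2p}=\Exp|\eta|^{2p}e^{i\Lambda(p)}$, we have $\Exp|u|_\omega^{2p}<\infty$ for $p<\kappa$. Also $u'=\sqrt{\zeta_0}\,\tilde u$, where $\tilde u$ is a copy of $u$ independent of $\eta_0$. The hypotheses give
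\[
0\le F(u)^\kappa-F(u')^\kappa\le C|\eta_0|^{\omega^2}\big(|\eta_0|+\sqrt{\zeta_0}\,|\tilde u|_\omega\big)^{2\kappa-\omega^2},
\]
and the right side is integrable. As $F(u')=\zeta_0F(\tilde u)$, (T4) gives the limit.

If $c_F=0$, then $F(u)=\zeta_0F(\tilde u)$ almost surely. Iterating, $F(u)$ has the law of $\zeta_0\cdots\zeta_{n-1}$ times an independent copy of itself, for every $n$. The product of the $\zeta_i$ tends to zero, so $F(u)=0$.

The hypotheses hold for $|u|_\omega^2$ by the mean value theorem. They hold for the other two functions by interlacing or monotonicity, and because the first row and column of the relevant matrix have Hilbert--Schmidt norm at most $2|u_0|\,|u|_\omega$. The numbers $\theta_l/(\kappa\varrho)$ are the tail constants of $\lambda_l(Q)$. So they are non-increasing, and \eqref{e:decay} bounds them by $Cl^{-2\kappa/\omega}\le Cl^{-2}$. Finally, $F_\eps(u)\to0$ almost surely and $C_0$ does not depend on $\eps$, so $c_{F_\eps}\to0$ by dominated convergence.
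\end{proof}

\end{document}
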